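\documentclass[10pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}

\title{Safe Feature Elimination for the LASSO:\\ A Short Proof without Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the SAFE-LASSO theorem of El Ghaoui, Viallon and
Rabbani, which uses a LASSO solution at one value of the penalty to certify
zeros of the solutions at a smaller value. Earlier derivations pass to the dual
problem and then maximize a linear function over a ball cut by a half-space.
Our proof does neither. It splits a feature into two orthogonal parts, and
bounds the contribution of each in terms of the unknown distance between the
two fitted vectors. When the bounds are added, that distance cancels. The only
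tools are optimality in one coordinate and the Cauchy--Schwarz inequality. We
obtain both branches of the original test, with the original constants, for an
arbitrary feature matrix.
\end{abstract}

\section{Introduction}

Given a matrix $X\in\reals^{m\times n}$ with columns (features)
$x_1,\ldots,x_n$, a response $y\in\reals^m$ and a penalty $\lambda\ge0$, the
LASSO \citep{Tib96} is the problem
\[
{\cal P}(\lambda)\;:\;\min_{w}\;\frac12\|Xw-y\|^2+\lambda\|w\|_1 .
\]
Its solutions tend to have many zeros, and each zero known in advance removes
a column from the problem. The SAFE-LASSO theorem of \citet{EVR10} certifies
such zeros from a solution of ${\cal P}(\lambda_0)$ with $\lambda_0\ge\lambda$,
by an explicit formula with two branches.

The original proof has three stages. Strong duality identifies the optimal
residual with the solution of a dual problem. That solution is then confined to
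a \emph{dome}, the intersection of a ball and a half-space. Finally, a linear
function is maximized over the dome, by dualizing a second time and minimizing
over two multipliers. The recent textbook account of
\citet[Theorem~3.15]{Lu26} takes the same route.

Later work has shortened the second stage and found smaller regions.
\citet{LZWY14} use the variational inequality of the dual problem, and recover
the SAFE ball from it by Cauchy--Schwarz. \citet{YY21} and \citet{TEDH22} get
half-spaces directly from the Fenchel--Young and H\"older inequalities. The
resulting dome tests still need the third stage, for which closed forms are
given by \citet[Theorem~2]{LZWY14} and \citet[Lemma~3]{XWR17}.
\citet[Appendices~A and~C]{HD17} maximize over a dome without multipliers, by
slicing it and studying the first two derivatives of a function of one
variable. Tests that use a ball alone, such as the dual polytope projection
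rules \citep{WWY15} and the Gap Safe sphere \citep{FGS15}, avoid this
computation. However, they can miss features that SAFE-LASSO removes
(Appendix~\ref{app:balls}), so their proofs do not cover the theorem.

In this paper we prove the full theorem with no dual problem and no
maximization over a region. The third stage is replaced by
inequality~(\ref{eq:key}), which comes from factoring a difference of squares,
and by the cancellation~(\ref{eq:cancel}). This step is our contribution, and
we know of no earlier use of it for screening. The other ingredients are
borrowed. The test, and the idea of rescaling the known residual, are due to
\citet{EVR10}. Inequality~(\ref{eq:vi}) is the variational inequality of
\citet{LZWY14}, obtained here on the primal side by the H\"older argument found
in \citet{TEDH22}. The deduction of~(\ref{eq:ball}) from it follows
\citet[Section~3.2]{LZWY14}, who also use the same orthogonal splitting of a
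feature. The inequality $\beta_0\ge\alpha_0$ of Section~\ref{ss:theorem}
appears in \citet{WWY15}.

Section~\ref{s:proof} contains the whole proof, uses no outside result, and
ends with the statement of the theorem. The two appendices are complements on
which the proof does not depend.

\paragraph{Notation.}
A norm without a subscript is Euclidean, and $a_+=\max(a,0)$. The
\emph{residual} of a vector $w\in\reals^n$ is $Xw-y$.

\section{A direct derivation of SAFE for the LASSO}\label{s:proof}

\subsection{Optimality conditions}

Let $w$ solve ${\cal P}(\lambda)$, with residual $\theta$. Adding $\epsilon$ to
$w_k$ changes the objective by
$\epsilon\,x_k^T\theta+\lambda(|w_k+\epsilon|-|w_k|)+O(\epsilon^2)$. This is
nonnegative for small $\epsilon$ of either sign, which gives the familiar
conditions
\begin{equation}\label{eq:opt}
|x_k^T\theta|\le\lambda\ \text{ for all }k,\qquad
x_k^T\theta=-\lambda\sign(w_k)\ \text{ if }w_k\ne0 .
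\end{equation}
Consequently, every $v\in\reals^m$ with $\|X^Tv\|_\infty\le\lambda$ satisfies
\begin{equation}\label{eq:vi}
(Xw)^T(v-\theta)=\sum_{k=1}^n\bigl(w_k\,x_k^Tv+\lambda|w_k|\bigr)\ge0 .
\end{equation}

\subsection{Basic idea}

Fix $\lambda_0>0$ and $0\le\lambda\le\lambda_0$. Let $w_0^\star$ and $w^\star$
be any solutions of ${\cal P}(\lambda_0)$ and ${\cal P}(\lambda)$, with
residuals $\theta_0^\star$ and $\theta^\star$. Set
\[
t:=\lambda/\lambda_0,\qquad g:=Xw_0^\star,\qquad
h:=\theta^\star-\theta_0^\star,\qquad D:=\|y+t\theta_0^\star\| .
\]
Thus $Xw^\star=\theta^\star+y=g+h$, and of these four quantities only $h$ is
unknown. By~(\ref{eq:opt}), $w^\star_k=0$ as soon as
$x^T\theta^\star<\lambda$ for both $x=x_k$ and $x=-x_k$, so we look for upper
bounds on $x^Th$. A long $h$ may have a large inner product with the part of
$x$ orthogonal to $g$. We show that it then has a correspondingly small inner
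product with $g$.

\subsection{Bounding $g^Th$}\label{ss:gh}

By~(\ref{eq:opt}), $\|X^T(t\theta_0^\star)\|_\infty\le\lambda$. Applied to
$w^\star$ with $v=t\theta_0^\star$, inequality~(\ref{eq:vi}) reads
$\|g+h\|^2\le(g+h)^T(y+t\theta_0^\star)$, and Cauchy--Schwarz gives
\begin{equation}\label{eq:ball}
\|g+h\|\le D .
\end{equation}
Likewise $\|X^T\theta^\star\|_\infty\le\lambda_0$, and~(\ref{eq:vi}) applied to
$w_0^\star$ with $v=\theta^\star$ reads $g^Th\ge0$. Squaring~(\ref{eq:ball}),
we get $0\le2g^Th\le D^2-\|g\|^2-\|h\|^2$. Hence
$\tilde D:=(D^2-\|g\|^2)^{1/2}$ is real, $\|h\|\le\tilde D$, and
\begin{equation}\label{eq:key}
0\;\le\;g^Th\;\le\;\tfrac12(\tilde D+\|h\|)(\tilde D-\|h\|)
\;\le\;\tilde D\,(\tilde D-\|h\|).
\end{equation}

\subsection{Bounding $x^T\theta^\star$}\label{ss:xtheta}

Let $x\in\reals^m$. Since $\theta^\star=-y+(g+h)$, inequality~(\ref{eq:ball})
gives at once
\begin{equation}\label{eq:branch2}
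x^T\theta^\star\le-y^Tx+\|x\|D .
\end{equation}
For the other bound, let $ag$ be the component of $x$ along $g$, so that
$a=x^Tg/\|g\|^2$ (take $a=0$ if $g=0$), and let $\Psi:=\|x-ag\|$. Suppose that
$aD\le\|x\|$. Then $a_+\tilde D\le\Psi$: this is trivial for $a\le0$, and for
$a>0$ we have
$a^2\tilde D^2=a^2D^2-a^2\|g\|^2\le\|x\|^2-a^2\|g\|^2=\Psi^2$.
By~(\ref{eq:key}) and Cauchy--Schwarz,
\begin{equation}\label{eq:cancel}
x^Th\;=\;a\,g^Th+(x-ag)^Th\;\le\;\Psi\,(\tilde D-\|h\|)+\Psi\,\|h\|
\;=\;\Psi\tilde D .
\end{equation}
In other words,
\begin{equation}\label{eq:branch1}
x^T\theta^\star\le x^T\theta_0^\star+\Psi\tilde D
\qquad\text{whenever}\qquad \|g\|^2\|x\|\ge D\,x^Tg .
\end{equation}

\subsection{SAFE-LASSO theorem}\label{ss:theorem}

It remains to match the notation of \citet{EVR10}, who express the radius $D$
through
\begin{equation}\label{eq:gamma}
\alpha_0:=\|\theta_0^\star\|^2,\qquad \beta_0:=|y^T\theta_0^\star|,\qquad
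\gamma:=\frac{\beta_0^2}{2\alpha_0}
\left(1-\Bigl(1-\frac{\alpha_0}{\beta_0}\frac{\lambda}{\lambda_0}\Bigr)_+^2\right).
\end{equation}
This formula presupposes $\alpha_0>0$. Only the trivial case $y=0$ is excluded,
because $\theta_0^\star=0$ forces $w_0^\star=0$ by~(\ref{eq:opt}), and then
$y=0$. Applied to $w_0^\star$ with $v=0$, inequality~(\ref{eq:vi}) gives
$-y^T\theta_0^\star=\alpha_0-g^T\theta_0^\star\ge\alpha_0$. Therefore
$\beta_0=-y^T\theta_0^\star\ge\alpha_0$, the positive part
in~(\ref{eq:gamma}) can be dropped, and
\[
\|y\|^2-2\gamma=\|y\|^2-2t\beta_0+t^2\alpha_0=\|y+t\theta_0^\star\|^2=D^2 .
\]
So (\ref{eq:branch1}) and~(\ref{eq:branch2}) say that
$x^T\theta^\star\le P(\gamma,x)$ in the first and second branch
of~(\ref{eq:P}) below, respectively. Under condition~(\ref{eq:test}) we get
$|x_k^T\theta^\star|<\lambda$, and $w_k^\star=0$ by~(\ref{eq:opt}). We have
proved the following.

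\medskip
\noindent{\bf Theorem (SAFE-LASSO; \citealp{EVR10})}
{\it Suppose that $y\ne0$, $\lambda_0>0$ and $0\le\lambda\le\lambda_0$, and that
$w_0^\star$ solves ${\cal P}(\lambda_0)$. Put $\theta_0^\star=Xw_0^\star-y$ and
$g=\theta_0^\star+y$, take $\gamma$ from~(\ref{eq:gamma}), and set
\[
D=(\|y\|^2-2\gamma)^{1/2},\qquad \tilde D=(D^2-\|g\|^2)^{1/2},\qquad
\Psi(x)=\Bigl(\|x\|^2-\frac{(x^Tg)^2}{\|g\|^2}\Bigr)^{1/2},
\]
with $\Psi(x)=\|x\|$ if $g=0$. Let
\begin{equation}\label{eq:P}
P(\gamma,x)=\begin{cases}
x^T\theta_0^\star+\Psi(x)\tilde D & \text{if }\ \|g\|^2\|x\|\ge D\,x^Tg,\\[2pt]
-y^Tx+\|x\|D & \text{if }\ \|g\|^2\|x\|\le D\,x^Tg.
\end{cases}
\end{equation}
For each index $k$ such that
\begin{equation}\label{eq:test}
\lambda>\max\bigl(P(\gamma,x_k),\,P(\gamma,-x_k)\bigr),
\end{equation}
every solution $w^\star$ of ${\cal P}(\lambda)$ has $w_k^\star=0$. All such
columns may therefore be deleted from $X$ before ${\cal P}(\lambda)$ is solved.}
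\hfill$\blacksquare$
\medskip

No assumption was made on the rank of $X$, the scaling of its columns, or the
uniqueness of solutions. For the default choice
$\lambda_0=\lambda_{\max}:=\|X^Ty\|_\infty>0$ and $w_0^\star=0$, we have $g=0$
and $D=(1-t)\|y\|$. The two branches then coincide, and~(\ref{eq:test}) becomes
the basic SAFE test
\[
\lambda>|y^Tx_k|+\|x_k\|\,\|y\|\,(1-\lambda/\lambda_{\max}).
\]

\appendix

\section{Exactness of $P(\gamma,x)$}

\citet{EVR10} arrive at~(\ref{eq:P}) as the maximum of $x^T\theta$ over the
dome
\[
\Theta=\{\theta\;:\;\|\theta+y\|\le D,\ \ g^T(\theta-\theta_0^\star)\ge0\}.
\]
The theorem does not need this interpretation, but it also follows from our
argument. The bounds (\ref{eq:branch2}) and~(\ref{eq:branch1}) used only
$\|g+h\|\le D$ and $g^Th\ge0$, so they hold with any $\theta\in\Theta$ in place
of $\theta^\star$. In the first branch, equality holds at the point
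$\theta_0^\star+\tilde D(x-ag)/\Psi$ of $\Theta$, or at $\theta_0^\star$ if
$\Psi=0$. In the second, it holds at $-y+Dx/\|x\|$, which lies in $\Theta$ by
the condition of that branch, or at $\theta_0^\star$ if $x=0$. In particular,
the two expressions in~(\ref{eq:P}) agree when both apply.

\section{Comparison with ball tests}\label{app:balls}

Take $x_1=(1,0)$, $x_2=(2/5,0)$, $y=(2,4)$, $\lambda_0=1$ and $\lambda=1/2$.
Then $w_0^\star=(1,0)$, $g=(1,0)$, $\theta_0^\star=(-1,-4)$ and $D=5/2$.
Formula~(\ref{eq:P}) gives $P(\gamma,x_2)=1/5$ and $P(\gamma,-x_2)=2/5$, so the
theorem removes $x_2$.

A ball with center $c$ and radius $r$ that contains $\theta^\star$ removes
$x_2$ when $|x_2^Tc|+r\|x_2\|<1/2$. In our sign and scale conventions, the
usual balls built from the same information are as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
Ball & $c$ & $r$\\
\hline
SAFE ball~(\ref{eq:ball}) alone & $(-2,-4)$ & $5/2$\\
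Dual polytope projection \citep{WWY15} & $(-1/2,-2)$ & $\sqrt5$\\
Enhanced dual polytope projection \citep{WWY15} & $(-1/2,-3)$ & $1$\\
Gap Safe sphere at $(w_0^\star,t\theta_0^\star)$ \citep{FGS15}
 & $(-1/2,-2)$ & $\sqrt{17}/2$\\
\hline
\end{tabular}
\end{center}
In every row $|x_2^Tc|+r\|x_2\|\ge3/5$, so none of these tests removes $x_2$.

\end{document}
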